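\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\Mex}{Mex}
\newcommand{\pA}{\mathscr{A}}
\newcommand{\pB}{\mathscr{B}}
\newcommand{\pP}{\mathscr{P}}
\newcommand{\pQ}{\mathscr{Q}}

\title{A direct proof of the inevitability of nimbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\renewcommand\labelitemi{$\ast$}

\begin{abstract}
This article deals with sums of finite impartial games in the normal version. Lemoine and Viennot proved that a solution tree for a sum of two positions is enough to find the nimber of one of them, and to tell whether the other has the same nimber. We replace their induction on the tree with a single observation: a winning strategy still wins when the moves that do not occur in its tree are erased. The proof also yields an explicit description of the nimber, as that of a game read directly on the edges of the tree.
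\end{abstract}

\maketitle

\section{Introduction}

In an \emph{impartial combinatorial game}, two players take turns, nothing is hidden or random, and the legal moves do not depend on whose turn it is. All the games below are finite and are played in the \emph{normal} version: a player left without a move has lost.

In games such as Sprouts or Cram, a position often breaks into independent parts. One may then study each part through its nimber, or ignore the splitting and search for a winning strategy in the whole position. Lemoine and Viennot \cite[Theorem 3]{lv12} showed that the second method does not really avoid nimbers: once it has solved a sum of two positions, it has gathered enough information to find the nimber of one of them. Searching with nimbers has since been developed further by Beling and Rogalski \cite{br20} and by \v{C}\'{\i}\v{z}ek, Balko and Schmid \cite{cbs25}.

Our purpose is to give a simpler proof of this theorem. The original proof, which is the only earlier one we know of, works its way up the solution tree and decides at each node which of the two nimbers has become known. We instead erase from one component all the moves that the tree does not play, and observe that its nimber has not changed.

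Section 2 sets the vocabulary, and section 3 proves the one classical fact about nimbers that we need. The proof of the theorem is in section 4. In section 5, we state it as an algorithm and run it on a position of Cram.

\section{Background}

\subsection{Positions and sums}

A game is a finite directed graph without cycles. Its vertices are the \emph{positions} and its arcs are the \emph{moves}. If there is a move from $\pP$ to $\pP'$, then $\pP'$ is an \emph{option} of $\pP$. A position is \emph{winning} if the player to move can force a win, and \emph{losing} if the other player can.

The \emph{sum} $\pP_1+\pP_2$ is the ordered pair of the two positions, which are called its \emph{components}. A move in the sum replaces exactly one component with one of its options.

\subsection{Solution tree}

A \emph{solution tree} for $\pP$ is a tree of positions with root $\pP$, whose nodes are marked W (winning) or L (losing) according to two rules\footnote{A program may keep superfluous children, or store a repeated node only once. Dropping the former and copying the latter gives a tree of this form, with no new position.}:
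\begin{itemize}
\item the children of a node marked L are all its options, and they are marked W;
\item a node marked W has a single child, which is one of its options and is marked L.
\end{itemize}

Below a node marked L, the tree is a winning strategy for the second player. Indeed, it provides an answer to every move of the opponent, and the answer leads to another node marked L. In particular, the marks are the true outcomes.

\section{Nimber}

The $\Mex$ of a finite set of non-negative integers is the smallest non-negative integer outside it. The \emph{nimber} of a position is
\[
g(\pP)=\Mex\{\,g(\pP') : \pP' \text{ is an option of } \pP\,\}.
\]
It is also the size of the Nim-heap equivalent to $\pP$, by the theorem of Sprague \cite{sp35} and Grundy \cite{gr39}. From their theory, we only use the following criterion, whose usual proof we recall.

\begin{prop}
\label{criterion}
The sum $\pA+\pB$ is losing if and only if $g(\pA)=g(\pB)$.
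\end{prop}

\begin{proof}
By definition of the $\Mex$, if the two nimbers are equal, every move makes them different; and if they are different, some move lowers the greater one to the smaller one. A player who faces different nimbers can therefore equalize them at every turn, is never short of a move, and wins. This is the second player if $g(\pA)=g(\pB)$, and the first player otherwise.
\end{proof}

\section{The solution tree contains a nimber}

\subsection{Trace of a component}

Let $T$ be a solution tree for $\pP_1+\pP_2$. Each edge of $T$ plays a move in one of the two components.

\begin{defi}
In the game of $\pP_i$, erase every move that no edge of $T$ plays in the $i$-th component. The \emph{trace} $\pQ_i$ is the position $\pP_i$ in the game that remains.
\end{defi}

All the moves of a trace are written in $T$, so its nimber can be computed from $T$ alone.

\subsection{The theorem of inevitability}

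The first assertion below is the theorem of Lemoine and Viennot. The second one says where the nimber is found.

\begin{theo}
\label{main}
Let $\pP_1$ and $\pP_2$ be positions of finite impartial games in the normal version, and let $T$ be a solution tree for $\pP_1+\pP_2$. From $T$, with no additional node, one can obtain the nimber of one component and decide whether the two components have the same nimber.

More precisely, $g(\pP_i)=g(\pQ_i)$ holds for both components if the root is losing, and for the component left untouched by the first move of $T$ if the root is winning.
\end{theo}

\begin{proof}
By symmetry, let the component in question be $\pP_2$. The root or its child is then a node $\pA+\pP_2$ marked L, which the second player wins by following $T$. The same strategy wins $\pA+\pQ_2$: the opponent has gained no move, and the answers, being edges of $T$, have not been erased. Both sums are losing, so proposition~\ref{criterion} gives
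\[
g(\pP_2)=g(\pA)=g(\pQ_2).
\]
By the same proposition, the mark of the root tells whether $g(\pP_1)=g(\pP_2)$.
\end{proof}

\subsection{Comparison with the inductive proof}

The proof in \cite{lv12} also rests on proposition \ref{criterion}, and adds to it an induction over $T$ with a terminal case, a winning case and a losing case. The losing case divides again: either some child supplies the nimber of the second component, or the children supply the nimbers of all the options of the first component, and their $\Mex$ is taken.

None of these steps remains here. We do not keep track of which nimbers are known inside the tree, and we apply the criterion only at its top. The reason for the theorem also becomes visible: $T$ proves that $\pP_2$ has the same nimber as $\pA$, so it proves this for any position that it cannot tell from $\pP_2$, and the trace is such a position.

The two ingredients are familiar in other settings. It is folklore that a strategy survives the removal of moves that it does not use. Changing one input while keeping the other input and the certificate fixed is the ``rectangle'' argument of communication complexity, classically applied to the equality function\footnote{The model is due to Yao \cite{yao79}. See \cite[Chapter 1]{kn97} for the argument. No result of that theory is used here.}. Our contribution is to combine them on a solution tree, with the trace as the substituted input.

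\subsection{Scope of the theorem}

When the root is winning, the exception made for one component is necessary. Take the sum of a Nim-heap of size $n\geq 1$ and an empty heap. A solution tree consists of the single move that empties the first heap. The first trace thus has nimber $1$, whereas the heap has nimber $n$.

There is at most one exception even in a longer sum $\pP_1+\dots+\pP_k$. Indeed, we can apply theorem \ref{main} to each $\pP_j$, regarding all the other terms as one component. Every $\pP_j$ therefore has the nimber of its trace, except possibly, if the root is winning, the one in which the first move is played.

\section{Computation algorithm}

\subsection{Reading the nimber on a solution tree}

Theorem \ref{main} amounts to the following procedure.

\begin{algo}[Extraction of a nimber]
~\\Given a solution tree $T$ for $\pP_1+\pP_2$:
\begin{itemize}
\item If the root is marked W, let $\pP_i$ be the component untouched by the first move. Otherwise, take either component.
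\item List the moves that the edges of $T$ play in the $i$-th component.
\item Apply the $\Mex$ rule from $\pP_i$ as if these were the only legal moves, storing each value once it is found.
\item Return the value of $\pP_i$, with the word ``equal'' if the root is marked L and ``different'' if it is marked W.
\end{itemize}
\end{algo}

The procedure never consults the rules of the game, and its list has at most as many moves as $T$ has edges. It starts from a tree that is already computed, and is not a method for finding one.

\subsection{An example from Cram}

In Cram, a move covers two adjacent free cells with a domino. Let $S_n$ be a row of $n$ cells, let $S_{2,3}$ consist of two separate rows of $2$ and $3$ cells, and let $\varnothing$ be the position with no move. Isolated cells are ignored. Figure \ref{tree} describes a solution tree for the losing sum $S_2+S_7$.

\begin{figure}[ht]
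\centering
\begin{tabular}{|c|c|c|}
\hline
node (L) & option (W) & answer (L)\\ \hline
$S_2+S_7$ & $\varnothing+S_7$ & $\varnothing+S_5$\\
 & $S_2+S_5$ & $\varnothing+S_5$\\
 & $S_2+S_4$ & $S_2+S_2$\\
 & $S_2+S_{2,3}$ & $S_2+S_2$\\ \hline
$\varnothing+S_5$ & $\varnothing+S_3$ & $\varnothing+\varnothing$\\
 & $\varnothing+S_2$ & $\varnothing+\varnothing$\\ \hline
$S_2+S_2$ & $\varnothing+S_2$ & $\varnothing+\varnothing$\\
 & $S_2+\varnothing$ & $\varnothing+\varnothing$\\ \hline
\end{tabular}
\caption{A solution tree for $S_2+S_7$.}
\label{tree}
\end{figure}

Two moves of the second component are never played: from $S_4$ to $\varnothing$, and from $S_{2,3}$ to $S_3$. Erasing them leaves the trace of figure \ref{trace}.

\begin{figure}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
position & options kept & nimber in the trace & nimber in Cram\\ \hline
$\varnothing$ & none & 0 & 0\\
$S_2$ & $\varnothing$ & 1 & 1\\
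$S_3$ & $\varnothing$ & 1 & 1\\
$S_{2,3}$ & $S_2$ & 0 & 0\\
$S_4$ & $S_2$ & 0 & 2\\
$S_5$ & $S_2$, $S_3$ & 0 & 0\\
$S_7$ & $S_{2,3}$, $S_4$, $S_5$ & 1 & 1\\ \hline
\end{tabular}
\caption{The trace of $S_7$.}
\label{trace}
\end{figure}

The erasure has changed the nimber of the intermediate position $S_4$ from $2$ to $0$. The nimber of $S_7$ is nevertheless correct, as theorem \ref{main} guarantees.

\section*{Conclusion}

For finite impartial games in the normal version, a strategy showing that a sum of two positions is losing is a proof that two nimbers are equal. This proof stays valid when a component is cut down to the moves that occur in it, so the nimber of that component can be read on the strategy. Since every solution tree reaches a losing node after at most one move, the inevitability of nimbers follows.

\end{document}
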